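# No Neuron to Spare: Quadratic Neural Fisher Discriminant Analysis Below Width $d$ Is Hard Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) maximizes Fisher's ratio over two-layer networks. For two classes in $\mathbb R^d$ and a quadratic activation, Bartan and Pilanci solve it in polynomial time with at most $d+1$ neurons. We ask how many of these neurons can be saved when a much narrower network is known to do well. The optimal value at width $d$ is still computable in polynomial time. However, unless NP = RP, no randomized polynomial-time algorithm distinguishes data on which $d^{1/2+\varepsilon}$ neurons reach ratio $2^d$ from data on which $d-1$ neurons cannot exceed $1/d$, for any fixed $\varepsilon\in(0,1/2)$. The same holds for $d^\varepsilon$ against $d-\sqrt d$ neurons, and along a curve between these cases. We prove the same width gaps for exact interpolation with the square activation. The hard instances have rational coordinates with polynomially many bits.

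## 1. Introduction

Bartan & Pilanci (2022) replace the linear map in Fisher's discriminant by a two-layer network. For a quadratic activation, their Algorithm 2 solves a linear discriminant problem on lifted features and extracts the neurons from the eigenvectors of a $(d+1)\times(d+1)$ matrix. Their Theorem 3.2 gives optimality once the width reaches the rank of that matrix.

One would like the width to adapt to the data. If a few neurons separate the classes well, an improved method might return a moderately wider network of comparable quality. In this work, we show that this is impossible in the worst case. For two classes and any quadratic activation, assuming NP $\ne$ RP:

- An efficient method cannot save **even one neuron** below $d$, even if it only has to come within a factor $2^d$ of the best network with $d^{1/2+\varepsilon}$ neurons.
- It cannot save $\sqrt d$ neurons, even if it only has to come within that factor of the best network with $d^\varepsilon$ neurons.

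The value $d-1$ in the first statement is best possible, since width $d$ is tractable.

A quadratic network corresponds to a symmetric matrix whose rank is at most its width. The first statement therefore calls for families of *square* matrices that either contain a matrix of very low rank or contain no singular matrix. Over the complex numbers these two cases are easy to tell apart (Section 4), so the proof must use the real field. The family must also be specified by data points, and the gap must survive the perturbations that Fisher's ratio permits.

### 1.1. Related Work

That quadratic networks become tractable at large width is well known (Livni et al., 2014; Kazemipour et al., 2020). Buss et al. (1999) proved NP-hardness of minimizing rank over a matrix family, and of deciding whether a real family contains a singular matrix. The latter separates rank $d-1$ from rank $d$. Hardt et al. (2014) and Chawin & Haviv (2025) obtained rank gaps for semidefinite and bounded matrix completion. For spaces of $d\times d$ matrices over finite fields of characteristic two, Guruswami et al. (2026) separate rank $1$ from rank $d^{c/\log\log d}$, assuming NP has no subexponential algorithms. Their promise on the low rank is stronger than ours, while our high rank is $d-o(d)$ or exactly $d$.

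Hankel matrices of moments, a device going back to Prony, drive recent polynomial-factor hardness results for lattice problems. See Hair & Sahai (2026) and the account of Song's reduction by Gao (2026). To our knowledge this line began with a 2026 reduction of OpenAI, and it prompted our use of moments. Gaps for sparse vectors transfer to rank through diagonal matrices. They cannot force full rank, since an affine family of diagonal matrices of positive dimension always has a singular member.

Our amplification of a constant gap is in the spirit of Alekhnovich & Razborov (2008). The block matrix in (4) is modeled on quasidefinite matrices (Vanderbei, 1995).

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a polynomial's coefficients, and for the operator norm of a matrix. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $[n]=\{1,\dots,n\}$. Non-integer widths are rounded down.

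Within a reduction, a quantity is *short* if its absolute value is at most $2^{\mathrm{poly}(\text{input size})}$. The polynomial depends only on fixed constants, so the reduction can write down such a bound.

## 2. Preliminaries

### 2.1. NFDA at a Given Width

Fix $g(t)=at^2+bt+c$ with rational coefficients and $a\ne0$. A network of width $m$ is
$$f(x)=\sum_{j=1}^m g(x^Tw_j^{(1)})\,w_j^{(2)} .$$
Its quadratic part is $x^TZx$ for a symmetric $Z$ of rank at most $m$. Given two classes of rational points, let $\bar f_k$ and $s_k^2$ be the sample mean and unbiased sample variance of $f$ on class $k$. Fisher's ratio is
$$J(f)=\frac{(\bar f_0-\bar f_1)^2}{s_0^2+s_1^2},$$
with $J(f)=0$ for constant $f$. Let $J_m$ be its supremum over networks of width $m$.

A dataset is *nondegenerate* if the denominator is positive for every nonconstant polynomial of degree at most two.

**Proposition 2.1** (Width $d$ is tractable)**.** *On a nondegenerate dataset, $J_m\ge J(x^TZx)$ whenever $\operatorname{rank}Z\le m$. Moreover, $J_d=\sup_mJ_m$, and this value is computable in polynomial time.*

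### 2.2. Hypergraph Coloring

A hypergraph is $Q$-colorable if its vertices can be given $Q$ colors with no monochromatic edge. We reduce from the following problem.

**Theorem 2.2** (Dinur et al., 2005)**.** *For every constant $Q\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that are 2-colorable (YES) from those that are not $Q$-colorable (NO).*

## 3. Width Lower Bounds for Binary Class Problems

**Theorem 3.1** (Hardness of saving neurons)**.** *Fix $0<\alpha<1$ and $0\le\beta<1$ with*
$$\alpha+\beta+\max(\alpha,\beta)>1. \tag{1}$$
*Unless NP = RP, no randomized polynomial-time algorithm distinguishes nondegenerate rational datasets in $\mathbb R^d$ with $J_{d^\alpha}\ge2^d$ from those with $J_{d-d^\beta}\le1/d$.*

The two statements in the introduction are the cases $(\alpha,\beta)=(1/2+\varepsilon,0)$ and $(\varepsilon,1/2)$. Indeed, a method that returns rational weights of width $d-d^\beta$ and ratio at least $2^{-d}J_{d^\alpha}$ would distinguish the two kinds of dataset.

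We now describe the four steps of the reduction. Complete proofs are in Appendix A.

### 3.1. Sparse Polynomial Identities

Given finite sets $\Gamma_1,\dots,\Gamma_L$ of positive integers, consider the system
$$\mu(X)=\sum_{\gamma\in\Gamma_j}(1+X^\gamma)\,\lambda_{j,\gamma}(X),\qquad j\in[L], \tag{2}$$
in real Laurent polynomials. Put $s=\sum_j|\Gamma_j|$.

**Lemma 3.2** (Sparsity gap)**.** *For each integer $C\ge2$, there are a constant $Q$ and a polynomial-time map from instances of Theorem 2.2 to a system (2) and an integer $W\ge\max(256,3(s+1)^2)$ with the following properties. The integer $W$ is polynomially related to the input size. With $r=W^C$:*

- *YES: some solution has $\mu(1)\ge1$, at most $W$ terms in total, and short coefficients and exponents.*
- *NO: no solution with $\mu(1)\ne0$ has all its exponents in a set of at most $r$ integers.*

### 3.2. Tall Matrices

Let $R=r(s+1)$. We replace each of the $s+1$ unknowns in (2) by a real linear functional on polynomials of degree less than $3R$. Their values on monomials form a vector $z\in\mathbb R^D$, where
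$$D=3R(s+1)\le Wr .$$
The first coordinate $z_1$ is the value of $\mu$ on the constant $1$. Let $\mathcal Z\subseteq\mathbb R^D$ be the subspace on which
$$\mu(p)=\sum_{\gamma\in\Gamma_j}\lambda_{j,\gamma}\big(p(t)+p(t+\gamma)\big)\qquad\text{for all } j \text{ and } p. \tag{3}$$
Let $H(z)$ map a polynomial $\varphi$ of degree at most $r$ to the list of values $\nu(t^i\varphi)$. Here $\nu$ ranges over the $s+1$ functionals and $0\le i<3R-r$. Thus $H(z)$ is a stack of Hankel matrices with $r+1$ columns.

**Lemma 3.3** (Stable column rank)**.** *There is a short integer $U$ such that:*

- *YES: some $z\in\mathcal Z$ has $z_1=1$, $\|z\|\le U$ and $\operatorname{rank}H(z)\le W$.*
- *NO: $\|H(z)\varphi\|\ge|z_1|\,\|\varphi\|/U$ for all $z\in\mathcal Z$ and all $\varphi$.*

The next step depends on the parameter count $D$ being nearly linear in $r$.

### 3.3. Square Matrices

Take positive integers $\tau\ge W$ and $\kappa\le\tau r$. The matrix $\bar H(z)=I_\tau\otimes H(z)$ has $k=\tau(r+1)$ columns. Let $\Pi$ have the shape of $\bar H(z)^T$, with independent entries uniform in $[\Omega]$. Let $P$ be the orthogonal projection of $\mathbb R^k$ onto its first $\tau$ coordinates. Define
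$$S(z)=\Pi\bar H(z)+\bar H(z)^T\Pi^T,\qquad N(z)=\begin{bmatrix}z_1P&S(z)\\ S(z)&-z_1P\end{bmatrix}. \tag{4}$$
For real $u,v$, the symmetry of $S(z)$ gives
$$\big\langle(u,-v),\,N(z)(u,v)\big\rangle=z_1\big(\|Pu\|^2+\|Pv\|^2\big). \tag{5}$$
So if $z_1\ne0$, the kernel of $N(z)$ consists of two copies of $\ker S(z)\cap\ker P$. Singularity of a square matrix is normally one condition, which $D$ free parameters would easily meet. Identity (5) turns it into $\tau+1$ conditions, at a cost of only $2\tau$ in rank.

**Lemma 3.4** (Squaring)**.** *Suppose that*
$$\kappa\tau+\kappa(\kappa+1)/2>D, \tag{6}$$
*and let $0<\eta\le1$ with $1/\eta$ short. There are $\Omega$ and $\delta>0$, with $\Omega$ and $1/\delta$ short, such that the following hold with probability at least $0.9$.*

1. *For an explicit vector $e$, the map $z\mapsto N(z)e$ is injective on $\mathbb R^D$.*
2. *In the NO case, $\sigma_{2k-2(\kappa-1)}(N(z))\ge\delta$ for every $z\in\mathcal Z$ with $\|z\|\le2$ and $|z_1|\ge\eta$.*

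### 3.4. The Dataset

Let $d=8k$ and write $x=(u_1,u_2,v_1,v_2)$ with blocks in $\mathbb R^{2k}$. Define a symmetric matrix $Z(z)$ by
$$x^TZ(z)x=u_1^TN(z)v_1+u_2^TN(z)v_2 .$$
Its singular values are those of $N(z)$, halved and repeated four times.

**Lemma 3.5** (Realization by points)**.** *Given property 1 of Lemma 3.4, one can compute in polynomial time a set $\mathcal P$ of $O(d^2)$ rational points, including all standard basis vectors, and rational points $x_1,\dots,x_D$, such that:*

- *a symmetric $Z$ satisfies $x^TZx=0$ on $\mathcal P$ exactly when $Z=Z(z)$ for some $z\in\mathcal Z$;*
- *$x_i^TZ(z)x_i=z_i$ for all $i$ and $z$.*

**Algorithm 1** Hard datasets for binary NFDA

> **Input:** A 3-uniform hypergraph.
> 1. Construct (2), $\mathcal Z$ and $H$. Choose $\tau,\kappa$ satisfying (6).
> 2. Set $\eta=1/(16^dU)$ and sample $\Pi$ as in Lemma 3.4.
> 3. Compute $\mathcal P$ and $x_1,\dots,x_D$. Let $n'=|\mathcal P|+D$.
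> 4. Obtain $x_0$ from $x_1$ by multiplying its blocks $u_1,u_2$ by $4^dU$.
> 5. Choose a sufficiently large short integer $\Lambda$.
>
> **Output:** Class 1 is $\{\pm x_0\}$. Class 0 consists of $\pm\Lambda x$ for $x\in\mathcal P$, the points $\pm x_1,\dots,\pm x_D$, and enough copies of the origin to have $n_0=16n'd$ points.

**YES case:** The low-rank matrix $Z(z)$ vanishes on $\mathcal P$. Its values on $x_1,\dots,x_D$ are exponentially smaller than its value on $x_0$, so its ratio is large.

**NO case:** The factor $\Lambda$ forces any quadratic form of large ratio to lie close to a matrix $Z(z)$ covered by Lemma 3.4. Such a form has rank at least $d-8(\kappa-1)$.

## 4. Exact Interpolation and Limits of the Lower Bound

The construction also applies to fitting labels exactly.

**Theorem 4.1** (Interpolation)**.** *Let $g(t)=t^2$, and fix $\alpha,\beta$ as in Theorem 3.1. Unless NP = RP, no randomized polynomial-time algorithm distinguishes rational datasets with labels in $\{0,1\}$ that are interpolated by a network of width $d^\alpha$ from those that are interpolated by no network of width $d-d^\beta$.*

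The interpolating matrices form an affine space. Under the same assumption, therefore, one cannot efficiently tell whether an affine space of real symmetric $d\times d$ matrices contains a matrix of rank at most $d^{1/2+\varepsilon}$ or contains only nonsingular matrices.

The complex analogue is easy. A determinant with no complex zero on an affine space is a nonzero constant there, which can be tested by evaluation at random points.

Finally, the benchmark width in Theorem 3.1 cannot be made constant when $\beta=0$.

**Proposition 4.2** (Constant benchmarks)**.** *For each fixed $w$, one can distinguish $J_w>1$ from $J_{d-1}\le1$ in polynomial time on nondegenerate datasets with $d>w$.*

## 5. Conclusion

For binary NFDA with quadratic activation, the optimal value is tractable at width $d$ and, unless NP = RP, inapproximable at width $d-1$. The obstruction remains when about $\sqrt d$ neurons already separate the classes extremely well.

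We have not shown that (1) describes the whole hard region. In particular, $d^\varepsilon$ against $d-1$ remains open. Our reduction is randomized and uses ill-conditioned data with long coordinates. It makes no claim about well-conditioned data or ReLU networks.

## A. Proofs

*Proof of Proposition 2.1.* Let $\mathcal F$ be spanned by the quadratic monomials and, if $b\ne0$, the linear monomials. Modulo constants, every network lies in $\mathcal F$.

By rescaling its two weights, one neuron represents $\xi(u^Tx)^2+\xi'u^Tx$ modulo constants. This holds for all nonzero $\xi,\xi'$ if $b\ne0$, and for $\xi'=0$ if $b=0$. Zero coefficients are obtained as limits.

Expanding in an eigenbasis shows that $x^TZx$ is a limit of networks of width $\operatorname{rank}Z$, and that every member of $\mathcal F$ is a limit of networks of width $d$. By nondegeneracy, $J$ is continuous on $\mathcal F\setminus\{0\}$. This proves the first claim and gives
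$$J_d=\max_{\mathcal F}J=\Delta^T\Sigma^{-1}\Delta .$$
Here $\Delta$ is the difference of the class means and $\Sigma\succ0$ is the sum of the class covariances, both in the monomial basis. □

*Proof of Lemma 3.2.* Let the hypergraph be $(V,E)$ with $E\ne\emptyset$. Set
$$Q=2^{16C},\qquad \ell=\lceil\log_2(|V|+|E|)\rceil,\qquad W=2^{8\ell}.$$

**One block.** Use a variable for each pair $(e,u)$ with $u\in e\in E$. A *selection* is a $0/1$ exponent vector that picks one vertex from each edge. It *avoids* $u$ if it never picks $u$.

For each $u\in V$, fix a selection $\sigma_u$ avoiding $u$. Let $\Gamma_u$ consist of the selections that avoid $u$ and differ from $\sigma_u$ on at most one edge. Then $|\Gamma_u|\le2|E|+1$. Let $I_u$ be the ideal of the Laurent ring generated by $1+X^\gamma$ for $\gamma\in\Gamma_u$.

Any selection $\sigma$ avoiding $u$ equals $\sigma_u+\sum_e(\sigma^e-\sigma_u)$, where $\sigma^e\in\Gamma_u$ agrees with $\sigma$ on $e$ and with $\sigma_u$ elsewhere. This gives a walk $0=y_0,\dots,y_{2|E|+1}=\sigma$ with steps in $\pm\Gamma_u$. Its length is odd, so
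$$1+X^\sigma=\sum_{i=1}^{2|E|+1}(-1)^{i-1}(X^{y_{i-1}}+X^{y_i})\in I_u .$$
The multipliers of the generators have at most $2|E|+1$ terms in total.

In the YES case, let $\sigma$ pick a red vertex and $\sigma'$ a blue vertex from each edge. Every vertex is avoided by one of them. Hence $(1+X^\sigma)(1+X^{\sigma'})$ lies in every $I_u$.

In the NO case, let $\mu=\sum_y\mu_yX^y$ lie in every $I_u$, with $\sum_y\mu_y\ne0$. Fix an edge $e_0$ and put $\chi(y)=(-1)^{\sum_{u\in e_0}y_{e_0,u}}$. Let $G_u$ be the lattice generated by $\Gamma_u$. Since $\chi=-1$ on $\Gamma_u$, the sum of $\chi(y)\mu_y$ over each coset of $G_u$ is zero. On some coset the sum of $\mu_y$ is nonzero. That coset therefore contains exponents $y,y'$ of $\mu$ with $\chi(y)\ne\chi(y')$. Color $u$ by the pair $(y,y')$.

The vector $y-y'\in G_u$ has the same coordinate sum on every edge, and this sum is odd. It also vanishes at every coordinate $(e,u)$. On a monochromatic edge all three coordinates would vanish, which is impossible. The coloring is thus proper, and $\mu$ has more than $\sqrt Q$ terms.

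**Many blocks.** Take $\ell$ disjoint blocks of variables and require membership in every $I_u$ for each block. The number of generators is $s\le\ell|V|(2|E|+1)\le\ell4^\ell$. Hence $s+1\le8^\ell$ and $3(s+1)^2\le W$.

In the YES case, multiply the $\ell$ one-block solutions. The product has coefficient sum $4^\ell$. Together with its multipliers, it has at most $4^\ell(1+\ell4^\ell)\le W$ terms.

In the NO case, every solution $\mu$ with nonzero coefficient sum has more than $Q^{\ell/2}=r$ terms. To see this by induction, set the last block of variables to $1$. The result solves the system for $\ell-1$ blocks. For each of its monomials, the coefficient in $\mu$ is a one-block solution with nonzero sum, and so has more than $\sqrt Q$ terms.

**One variable.** Replace each exponent vector $y$ by $\iota(y)=\sum_iy_i(2r+1)^i$. This produces (2), and the YES solution keeps the required properties.

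Suppose a solution of (2) with $\mu(1)\ne0$ has all its exponents in a set $\mathcal Y$ of size at most $r$. Form a graph by joining $y$ to $y+\iota(\gamma)$ for each $y\in\mathcal Y$ and each generating vector $\gamma$. The edge determines $\gamma$.

Every edge meets $\mathcal Y$, so a simple cycle has at most $2r$ edges. The signed sum of its vectors $\gamma$ has entries of magnitude at most $2r$ and is killed by $\iota$. It is therefore zero. Consequently there is a map $\psi$ from vertices to exponent vectors with $\psi(y+\iota(\gamma))=\psi(y)+\gamma$ for $y\in\mathcal Y$.

The linear map $X^y\mapsto X^{\psi(y)}$ now gives a multivariate solution in which $\mu$ has nonzero sum and at most $r$ terms. This is impossible in the NO case. □

*Proof of Lemma 3.3.* In the YES case, turn each Laurent polynomial $\sum_yc_yX^y$ into the functional $p\mapsto\sum_yc_yp(y)$, and normalize so that $z_1=1$. Then (3) holds and $\|z\|$ is short. The vector $H(z)\varphi$ depends only on the values of $\varphi$ at $W$ or fewer points, which bounds the rank.

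In the NO case, fix $\varphi\ne0$. We will express $z_1$ as a combination of the entries of $H(z)\varphi$ with controlled coefficients.

**Rounding the roots.** Put $\epsilon=1/(4r+4)$. Choose $\theta$ so that $0$ and the real parts of all roots of $\varphi$ are at distance at least $2\epsilon$ from $\theta+\mathbb Z$. Write $[\![\zeta]\!]=\lfloor\operatorname{Re}\zeta-\theta\rfloor$, and let $\mathcal Y=\{[\![\zeta]\!]:\varphi(\zeta)=0\}$. Then $|\mathcal Y|\le r$.

There are functions $h_j:\mathbb Z\to\mathbb R$ with
$$\sum_jh_j(y)=1,\qquad h_j(y)+h_j(y+\gamma)=0\qquad(y\in\mathcal Y,\ j\in[L],\ \gamma\in\Gamma_j). \tag{7}$$
Otherwise some linear combination of these equations would read $0=1$. Up to sign, its multipliers would be the coefficients of a solution of (2) supported on $\mathcal Y$ with $\mu(1)=1$, contradicting Lemma 3.2. System (7) has at most $R$ equations with $0/1$ coefficients. By Cramer's rule we may take $|h_j|\le R!$.

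**Interpolation.** For each $j$, list nodes $\zeta_1,\zeta_2,\dots$ as follows: first $R$ copies of $0$, then the roots of $\varphi(t)\prod_{\gamma\in\Gamma_j}\varphi(t-\gamma)$ with multiplicity. There are at most $2R$ nodes.

The function $h_j([\![\zeta]\!])$ is locally constant near the union of the closed $\epsilon$-discs about the nodes. Its Hermite interpolant has degree less than $2R$, and Newton's formula gives
$$p_j(t)=\sum_n\frac1{2\pi\mathrm i}\oint\frac{h_j([\![\zeta]\!])}{\zeta-\zeta_n}\prod_{i<n}\frac{t-\zeta_i}{\zeta-\zeta_i}\,d\zeta .$$
The contour is the boundary of that union and has length at most $4\pi R\epsilon$. On it, $|\zeta|\ge\epsilon$ and $|\zeta-\zeta_i|\ge\epsilon$.

Let $|t|\le1$. Each of the first $R$ factors in the product has modulus at most $1/|\zeta|$. Each later factor has modulus at most
$$1+(1+|\zeta|)/\epsilon\le3|\zeta|/\epsilon^2 .$$
Pairing later factors with initial ones bounds every product by $(3/\epsilon^2)^R$. Thus $|p_j(t)|\le4R^2R!\,(3/\epsilon^2)^R$ on the unit disc, however large the roots are. By Cauchy's estimate, $p_j(t)$ has short coefficients, uniformly in $\varphi$. So does $p_j(t+\gamma)$, since $\gamma$ is short.

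**The certificate.** Rounding commutes with integer shifts. By (7), there are polynomials $q_0,q_{j,\gamma}$ of degree less than $2R$ with
$$1-\sum_jp_j=\varphi q_0,\qquad p_j(t)+p_j(t+\gamma)=\varphi q_{j,\gamma}.$$
Mahler's measure $\mathrm M$ is multiplicative and satisfies $2^{-\deg p}\|p\|\le \mathrm M(p)\le\|p\|$. Hence $\|\varphi\|\,\|q\|\le2^{2R}\|\varphi q\|$ is short for each quotient $q$. Extending the functionals complex-linearly and using (3), we get
$$z_1=\mu(\varphi q_0)+\sum_{j,\gamma}\lambda_{j,\gamma}(\varphi q_{j,\gamma}).$$
Since $2R\le3R-r$, the right side pairs the coefficients of the quotients with entries of $H(z)\varphi$. Cauchy–Schwarz completes the proof. □

The proof of Lemma 3.4 uses a quantitative form of dimension counting.

**Lemma A.1.** *Let $\mathcal U\subseteq[-2,2]^p$ and let $K$ be a positive integer. For $\omega\in\mathcal U$, let $T_\omega:\mathbb R^M\to\mathbb R^{M'}$ be linear, with $\sigma_{p+1}(T_\omega)\ge1/K$ and $\|T_\omega-T_{\omega'}\|\le K\|\omega-\omega'\|_\infty$. Let $\pi$ be uniform in $[\Omega]^M$. Except with probability at most $(16K^2M^2)^p/\Omega$, we have $\|T_\omega\pi\|\ge1/(4KM)$ for all $\omega\in\mathcal U$.*

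*Proof.* Fix $\omega$. Projecting onto the top $p+1$ left singular vectors of $T_\omega$ gives a $(p+1)\times M$ matrix $B$ with least singular value at least $1/K$. Let $B_0$ consist of $p+1$ columns of $B$ with largest absolute determinant. By Cramer's rule, $B=B_0G$ with $|G_{ij}|\le1$. So $B_0$ has least singular value at least $1/(KM)$.

Distinct integer vectors that differ only in these $p+1$ coordinates thus have images at least $1/(KM)$ apart. Conditioning on the other coordinates gives
$$\Pr\big[\|T_\omega\pi\|<1/(2KM)\big]\le\Omega^{-p-1}.$$
Divide $[-2,2]^p$ into $(16K^2M^2\Omega)^p$ equal cubes. Take a union bound over one point of $\mathcal U$ in each cube that meets $\mathcal U$. Within a cube, $T_\omega\pi$ changes by at most $1/(4KM)$, because $\|\pi\|\le M\Omega$. □

*Proof of Lemma 3.4.* **Property 1.** Let $v_0\in\mathbb R^k$ represent the polynomial $1$ in the first block, $t^r$ in the second, and zero elsewhere. The first and last columns of $H(z)$ together contain every coordinate of $z$. So $z\mapsto\bar H(z)v_0$ is injective.

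Since $k>D$, some real $\Pi$ is injective on the image of this map and satisfies $\Pi^Tv_0=0$. For that $\Pi$, the map $z\mapsto S(z)v_0$ is injective. One of its $D\times D$ minors is therefore a nonzero polynomial in $\Pi$ of degree at most $D$. By the Schwartz–Zippel lemma, it vanishes with probability at most $D/\Omega$. Take $e=(0,v_0)$.

**Property 2.** By choosing a maximal minor, every $\kappa$-dimensional subspace of $\ker P$ has a basis matrix $Y\in[-1,1]^{k\times\kappa}$ whose first $\tau$ rows vanish and in which $\kappa$ other rows form the identity. Fix one of the at most $2^k$ choices of identity rows.

Let $\omega$ consist of the free entries of $Y$ and a vector $z$ as in the statement. It has
$$p=D+\kappa(k-\tau-\kappa)$$
coordinates. Define $T_\omega(\Pi)=S(z)Y$, using Frobenius norms on both sides. This family has a short Lipschitz constant.

Consider the space $\mathcal R=\{F\in\mathbb R^{k\times\kappa}:Y^TF\text{ is symmetric}\}$. By (6),
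$$\dim\mathcal R=k\kappa-\kappa(\kappa-1)/2\ge p+1 .$$
We construct a right inverse of $T_\omega$ on $\mathcal R$. By Lemma 3.3 and $\|Yv\|\ge\|v\|$, the matrix $\bar H(z)Y$ has a left inverse $B$ of norm at most $U/\eta$. Put $G=(B\bar H(z))^T$, so that $G^TY=I$. For $F\in\mathcal R$, set
$$F'=F-\tfrac12GY^TF,\qquad \Pi_F=F'B .$$
Then $F'^TY=\frac12F^TY=\frac12Y^TF$, and
$$T_\omega(\Pi_F)=F'+GF'^TY=F. \tag{8}$$
The map $F\mapsto\Pi_F$ has short norm, so $1/\sigma_{p+1}(T_\omega)$ is short.

Apply Lemma A.1 for every choice of identity rows. A short $\Omega$ makes the total failure probability, including that of property 1, at most $0.1$. Outside the failure event there is $\delta_0>0$, with $1/\delta_0$ short, with the following property. For every admissible $z$, each $\kappa$-dimensional subspace of $\ker P$ contains a unit vector $v$ with $\|S(z)v\|\ge\delta_0$. Hence the restriction of $S(z)$ to $\ker P$ has at most $\kappa-1$ singular values below $\delta_0$. Let $\mathcal K\subseteq\ker P$ be spanned by their right singular vectors.

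Take a unit vector $y=(u,v)$ with $u,v\perp\mathcal K$. Put $y'=(u-Pu,v-Pv)$, $\vartheta=\|y-y'\|$ and $\sigma=\|N(z)y\|$. Identity (5) gives $\eta\vartheta^2\le\sigma$. Also,
$$\delta_0(1-\vartheta)\le\|N(z)y'\|\le\sigma+\|N(z)\|\vartheta .$$
So either $\sigma\ge1$ or $\sigma\ge\eta\delta_0^2/(1+\delta_0+\|N(z)\|)^2$. The norm $\|N(z)\|$ is short, and these vectors $y$ span a subspace of dimension at least $2k-2(\kappa-1)$. This proves property 2. □

*Proof of Lemma 3.5.* Put into $\mathcal P$ all standard basis vectors. Add all sums of two distinct basis vectors, except those that pair block $u_1$ with $v_1$ or $u_2$ with $v_2$. Vanishing at these points means exactly that
$$x^TZx=u_1^TN_1v_1+u_2^TN_2v_2$$
for some matrices $N_1,N_2$. Adding the points $(e_i,e_i,e_j,-e_j)$ imposes $N_1=N_2$. Call this common matrix $N'$.

By property 1, we can compute a rational matrix $B$ with $BN(z)e=z$ for all $z$. Then $N'\in\{N(z):z\in\mathcal Z\}$ exactly when
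$$BN'e\in\mathcal Z\qquad\text{and}\qquad N'_{ij}=N(BN'e)_{ij}\ \text{ for all } i,j .$$
Every linear function of $BN'e$ has the form $u^TN'e$. So these conditions are $O(d^2)$ equations of the form $u_1^TN'v_1+u_2^TN'v_2=0$. Add the corresponding points to $\mathcal P$. Finally, take $x_i=(B^Te_i,0,e,0)$. □

*Proof of Theorem 3.1.* **Parameters.** For a large constant integer $T$, set
$$A=\lfloor\alpha T\rfloor-2,\quad B=\max(0,\lfloor\beta T\rfloor-1),\quad C=T-A,\quad\tau=W^A,\quad\kappa=W^B .$$
Then $W^T\le d\le16W^T$, $\tau\ge W$ and $\kappa\le\tau r$. By (1), $B+\max(A,B)\ge C+2$ for large $T$. Since $D\le W^{C+1}$, this gives (6). We also have
$$4(2\tau+4\tau W)\le W^{A+2}\le d^\alpha,\qquad 8(\kappa-1)+1\le d^\beta. \tag{9}$$
Run Algorithm 1 and assume the event of Lemma 3.4. The quantities $U,\eta,\Omega,\delta,\Lambda$ are chosen in this order, and each has polynomially many bits.

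**Nondegeneracy.** Suppose a polynomial of degree at most two is constant on class 0. Subtract its value at the origin. By symmetry, its linear and quadratic parts vanish separately on that class. The basis vectors force the linear part to be zero, and Lemma 3.5 forces the quadratic part to be zero.

**The ratio.** Both classes are symmetric about the origin. Adding a linear function to a quadratic form therefore preserves the class means and cannot decrease the variances. With Proposition 2.1, this shows that $J_m$ is the supremum of $J(q)$ over forms $q(x)=x^TZx$ with $\operatorname{rank}Z\le m$.

For $Z\ne0$, put
$$\mathcal E=\Lambda^4\sum_{x\in\mathcal P}q(x)^2+\sum_{i=1}^Dq(x_i)^2>0 .$$
Cauchy–Schwarz gives $\bar q_0^{\,2}\le4n'\mathcal E/n_0^2$. Hence
$$s_0^2=\frac{2\mathcal E-n_0\bar q_0^{\,2}}{n_0-1}\in\Big[\frac{\mathcal E}{n_0},\frac{4\mathcal E}{n_0}\Big],\qquad\frac{|\bar q_0|}{s_0}\le\frac1{2\sqrt d}.$$
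Since $s_1=0$,
$$\frac{\sqrt{n_0}\,|q(x_0)|}{2\sqrt{\mathcal E}}-\frac1{2\sqrt d}\le\sqrt{J(q)}\le\frac{\sqrt{n_0}\,|q(x_0)|}{\sqrt{\mathcal E}}+\frac1{2\sqrt d}. \tag{10}$$

**YES case.** Take $z$ from Lemma 3.3. By (4), $\operatorname{rank}N(z)\le2\tau+4\tau W$. So $\operatorname{rank}Z(z)\le d^\alpha$ by (9). For this form, $\mathcal E=\|z\|^2\le U^2$ and $q(x_0)=4^dU$. Then (10) gives $J_{d^\alpha}>2^d$.

**NO case.** Let $Z\ne0$ have rank at most $d-d^\beta$, scaled so that $\mathcal E=1$. Write $Z=Z(z)+E$, where $z\in\mathcal Z$ and $E$ is orthogonal to $\{Z(z'):z'\in\mathcal Z\}$.

The quadratic form $E\mapsto\sum_{x\in\mathcal P}(x^TEx)^2$ has exactly this subspace as its kernel. Its coefficients are rationals of polynomial bit length, so its least positive eigenvalue has a short reciprocal. Its value at $E$ is at most $\Lambda^{-4}$. A short $\Lambda$, independent of $Z$, therefore ensures
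$$\|E\|<\delta/2,\qquad\sum_{i=0}^D(x_i^TEx_i)^2\le16^{-d}.$$
In particular $\|z\|\le2$.

If $|z_1|\ge\eta$, Lemma 3.4 shows that $Z(z)$ has at least $d-8(\kappa-1)$ singular values of size at least $\delta/2$. Then $\operatorname{rank}Z\ge d-8(\kappa-1)$, contradicting (9). So $|z_1|<\eta$, and
$$|q(x_0)|\le4^dU\eta+4^{-d}=2\cdot4^{-d}.$$
As $n_0=O(d^3)$, (10) gives $J(q)\le1/d$ for all sufficiently large inputs.

A distinguishing algorithm would thus put the problem of Theorem 2.2 in BPP. This gives NP $\subseteq$ BPP, which implies NP = RP. □

*Proof of Theorem 4.1.* Use the same parameters. Label the points of $\mathcal P$ by $0$ and $x_1$ by $1$. The interpolating matrices are then the $Z(z)$ with $z\in\mathcal Z$ and $z_1=1$. For $g(t)=t^2$, the least width representing a matrix is its rank. The YES case follows as before.

In the NO case, by (5) and (9), it suffices that $\dim(\ker S(z)\cap\ker P)<\kappa$ for all such $z$, now without a norm bound. Fix the identity rows of $Y$ as in Lemma 3.4. Call $\Pi\in\mathbb R^M$ *bad* if $S(z)Y=0$ for some such $z$ and $Y$.

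The pairs $(z,Y)$ have at most $p$ parameters. For each pair, (8) shows that the solutions $\Pi$ have codimension at least $p+1$. The bad set is therefore semialgebraic of dimension less than $M$.

This set is defined by one block of existential quantifiers, with polynomially many variables and constraints of degree at most three. Quantifier elimination (Basu et al., 2006, Chapter 14) describes any such set by the signs of $2^{\mathrm{poly}}$ polynomials of degree $2^{\mathrm{poly}}$. Because the set has empty interior, it lies in the zero set of the product of the nonzero polynomials among them. That product has short degree.

Apply Schwartz–Zippel and take a union bound over the identity rows. For a sufficiently large short $\Omega$, a random $\Pi$ is bad with probability at most $0.1$. □

*Proof of Proposition 4.2.* The first-layer weights of any width-$w$ network are orthogonal to some nonzero $v$ supported on the first $w+1$ coordinates. Try each normalization $v_i=1$ with $i\le w+1$.

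Let $\mathcal F_v\subseteq\mathcal F$ consist of the polynomials in the $d-1$ forms $x_j-v_jx_i$, $j\ne i$. The network lies in $\mathcal F_v$ modulo constants. As in Proposition 2.1, every member of $\mathcal F_v$ is a limit of networks of width $d-1$. Therefore
$$J_w\le\sup_v\Delta(v)^T\Sigma(v)^{-1}\Delta(v)\le J_{d-1},$$
where $\Delta(v)$ and $\Sigma(v)\succ0$ are computed in the basis of monomials in these forms.

The middle quantity exceeds $1$ exactly when $\Delta^T\operatorname{adj}(\Sigma)\Delta-\det\Sigma$ is positive somewhere. This polynomial has $w$ variables, polynomial degree and polynomial bit length, and it can be computed by interpolation. For a fixed number of variables, the existence of a point where it is positive is decidable in polynomial time (Basu et al., 2006, Chapter 13). □
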